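# An elementary proof of slow-manifold reduction for the perturbed Stokes regime

Claude

*Autonomous unpublished manuscript*

## Abstract

A body without inertia moves through a viscous medium with a velocity that is linear in its rate of shape change. Kvalheim, Bittner and Revzen showed that a reduced model survives when the ratio $\epsilon$ of inertia to damping is small and positive. Motion is attracted to a slow manifold, on which the linear law acquires two corrections of order $\epsilon$. Their theorem concerns symmetric mechanical systems with linear drag, compact shape space, bounded shape velocities, and a shape equation that is independent of $\epsilon$ and $C^k$ uniformly in time. Its proof invokes the persistence theorem for noncompact normally hyperbolic invariant manifolds.

We give a short, self-contained proof under the same hypotheses. It covers $C^k$ smoothness in the state and in $\epsilon$, normal hyperbolicity, and global stability. The manifold is obtained from Brouwer's theorem and one scalar differential inequality, with no function space, graph transform, or asymptotic series. The proof also allows $k=1$.

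## 1 Introduction

Small swimmers travel by deforming their bodies, and they stop almost as soon as the deformation does (Purcell, 1977). If inertia is neglected altogether, their motion is described by a *viscous connection*, a linear map from shape velocity to body velocity (Kelly and Murray, 1996). This paper concerns the *perturbed Stokes regime*, where inertia is small but is kept in the equations.

Eldering and Jacobs (2016) found an attracting *slow manifold* in this regime for compact configuration spaces. Kvalheim, Bittner and Revzen (2019), hereafter KBR, required only the shape space to be compact, which admits symmetry groups such as $\mathsf{SE}(2)$. They computed the dynamics on the slow manifold to first order and used the result to fit models of gaits to data. The existence and smoothness of their manifold come from the theory of noncompact normally hyperbolic invariant manifolds (NHIMs) in the monograph of Eldering (2013).

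We replace that theory by a direct argument. After a cutoff, we define the slow manifold as the set of states whose fast variable is bounded in the past. Brouwer's theorem puts a point of this set over every slow state. A cone inequality shows that the set is a graph of slope $\mathcal O(\epsilon)$, and the same inequality shows that the graph is $C^1$. The slope solves a system of the same form as the original one, so higher derivatives need no new estimate. Finally, the bound on the slope turns the balance of momentum directly into the corrected model.

These devices have classical origins, which we credit in §4. Our contribution is an arrangement of them in which most steps of the earlier proofs are not needed. Apart from Brouwer's theorem, we use only textbook facts about differential equations and smooth and Riemannian manifolds.

The reduced model is stated in §2, and the manifold is constructed in §3. Appendix A derives the equations of motion. Appendix B states the complete theorem and deduces it from §3.

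## 2 Background

Consider a mechanical system with configuration $(r,g)\in S\times G$. The *shape* $r$ lies in a compact manifold $S$, and the position $g$ lies in a Lie group $G$ of symmetries. General principal bundles are treated in the appendices. Kinetic energy carries a factor $m>0$, the linear drag carries a factor $c>0$, and $\epsilon=m/c$.

Let $\mathring g=\mathsf D\mathrm L_{g^{-1}}\dot g\in\mathfrak g$ be the *body velocity*. Its deviations from the mechanical and viscous connections are
$$
\Omega=\mathring g+A_{\rm mech}(r)\dot r,\qquad w=\mathring g+A_{\rm visc}(r)\dot r .
$$
In a chart for $S$, the equations of motion are
$$
\epsilon\Big(\frac{d}{dt}-\mathrm{ad}^*_{\mathring g}\Big)(I\Omega)=Vw,\qquad \ddot r=f(t,r,\dot r,\Omega). \tag{1}
$$
Here $I(r),V(r)\colon\mathfrak g\to\mathfrak g^*$ are symmetric, $I$ is positive definite, and $V$ is negative definite. They are the tensors $\bar{\mathbb I}_{\rm loc},\bar{\mathbb V}_{\rm loc}$ of KBR. We put $P=I(A_{\rm mech}-A_{\rm visc})$, so that $I\Omega=P\dot r+Iw$.

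At $\epsilon=0$, Eqn. (1) gives the connection model $w=0$. The theorem of KBR describes what replaces it for small $\epsilon>0$.

**Theorem 1.** *Let $S$ be compact. Suppose that $f$ is independent of $\epsilon$ and is $C^1$, with $f$ and its first derivatives bounded on compact sets of states uniformly in time. Suppose also that $(r,\dot r)$ is confined to a compact set, as in hypothesis 2 of Thm. 2. Then for small $\epsilon>0$ there is an exponentially attracting slow manifold $M_\epsilon$ on which*
$$
\mathring g=-A_{\rm visc}(r)\dot r+\epsilon B(r)\ddot r+\epsilon\,\mathcal G(r)(\dot r,\dot r)+\mathcal O(\epsilon^2), \tag{2}
$$
*where $B$ and $\mathcal G$ are smooth fields of linear and bilinear maps, respectively.*

*Remark 1.* The first equation of (1) can be written
$$
w=\epsilon V^{-1}\Big(\frac d{dt}-\mathrm{ad}^*_{\mathring g}\Big)(P\dot r+Iw). \tag{3}
$$
If $w$ and $\dot w$ are both $\mathcal O(\epsilon)$, deleting $Iw$ on the right costs $\mathcal O(\epsilon^2)$ and leads to (2). For this formula it is therefore enough to find an invariant graph whose height and slope are $\mathcal O(\epsilon)$.

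## 3 Constructing Slow Manifolds from a Cone Inequality

In this section we work on $\mathbb R^n\times\mathbb R^d$, with time variable $s$, and study
$$
\dot x=F(x,y),\qquad \dot y=\epsilon^{-1}A(x)y+R(x,y). \tag{4}
$$
We write $\|\cdot\|_k$ for the largest supremum norm of the derivatives of orders $0,\dots,k$.

**Proposition 1.** *Let $1\le k<\infty$ and $L,\lambda>0$. Let $A,F,R$ be $C^k$, with*
$$
\|A\|_k,\ \|F\|_k,\ \|R\|_k\le L,\qquad \langle A(x)y,y\rangle\le-2\lambda|y|^2 .
$$
*There are $\epsilon_0\in(0,1]$ and $C>0$, depending only on $k,L,\lambda,n,d$, such that the following hold for $0<\epsilon\le\epsilon_0$.*

*(a) The set $W$ of initial states for which $y(s)$ is bounded on $s\le0$ is the graph of a $C^k$ map $h_\epsilon\colon\mathbb R^n\to\mathbb R^d$ with $\|h_\epsilon\|_k\le C\epsilon$. Each $(x,h_\epsilon(x))$ is a limit of points $(x,y_j)$ whose trajectories meet $\{y=0\}$.*

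*(b) Along every trajectory, $u=y-h_\epsilon(x)$ satisfies $|u(s)|\le e^{-\lambda s/\epsilon}|u(0)|$ for $s\ge0$.*

*(c) With $h_0=0$, the map $(x,\epsilon)\mapsto h_\epsilon(x)$ is $C^k$ on $\mathbb R^n\times[0,\epsilon_0]$, with bounded derivatives up to order $k$.*

**Proof.** The vector field grows at most linearly, so it has a complete $C^1$ flow $\Phi^s$. The set $W$ is invariant by its definition. Put
$$
\mu=\lambda/\epsilon,\qquad a=L+L^2/(2\lambda),\qquad \theta=2a/\mu,
$$
and take $\epsilon$ so small that $\theta<1$. Norms of solutions are locally Lipschitz in $s$, and inequalities for their derivatives are meant almost everywhere.

*There is a point of $W$ over every $x$.* Since $\frac d{ds}|y|\le-2\mu|y|+L$, the slab $\Sigma=\{|y|\le L/(2\mu)\}$ is positively invariant and contains $W$. Given $x$ and $T>0$, the continuous map
$$
x_0\mapsto x-\int_0^T F\big(\Phi^s(x_0,0)\big)\,ds
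$$
sends the closed ball of radius $LT$ about $x$ into itself. By Brouwer's theorem it has a fixed point $x_0$. Thus $\Phi^T(x_0,0)=(x,y_T)$ for some $y_T$, and the backward trajectory of this point stays in $\Sigma$ for time $T$. Any limit point of $(x,y_T)$ as $T\to\infty$ has its whole backward trajectory in $\Sigma$, and so lies in $W$.

*The cone inequality.* Let $(\xi,\eta)$ be either the difference of two trajectories in $W$, or a solution of the variational equation along a trajectory in $W$. On $\Sigma$ we have $\epsilon^{-1}\|\mathsf DA\|\,|y|\le L^2/(2\lambda)$. In both cases, therefore,
$$
|\dot\xi|\le a(|\xi|+|\eta|),\qquad \tfrac d{ds}|\eta|\le-2\mu|\eta|+a(|\xi|+|\eta|). \tag{5}
$$
Using $2a=\theta\mu<\mu$, we obtain
$$
\tfrac d{ds}\big(|\eta|-\theta|\xi|\big)\le-2\mu|\eta|+2a(|\xi|+|\eta|)\le-\mu\big(|\eta|-\theta|\xi|\big).
$$
Hence $|\eta(0)|-\theta|\xi(0)|\le e^{\mu s}|\eta(s)|$ for all $s\le0$, and so
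$$
\lim_{s\to-\infty}e^{\mu s}\eta(s)=0\quad\Longrightarrow\quad|\eta(0)|\le\theta|\xi(0)|. \tag{6}
$$
For a difference of trajectories in $W$, $\eta$ is bounded and (6) applies. Thus $W$ is the graph of a $\theta$-Lipschitz map $h$ with $|h|\le L/(2\mu)$. Both bounds are $\mathcal O(\epsilon)$.

*Proof that $h$ is $C^1$.* Fix $z=(x,h(x))$. Consider the solutions of the variational equation along $\Phi^s(z)$ for which $e^{\mu s}\eta(s)\to0$ as $s\to-\infty$. Their initial values form a linear space $Y$. By (6), $Y$ contains no nonzero vector $(0,\eta)$, so it is contained in the graph of some linear map $H\colon\mathbb R^n\to\mathbb R^d$. We claim that for each $\kappa>0$, the map $h-H$ is $\kappa$-Lipschitz near $x$.

Otherwise there are distinct points $z_j=(x_j,h(x_j))$ and $z_j'=(x_j',h(x_j'))$, both tending to $z$, such that the bounded sequence $(z_j-z_j')/|x_j-x_j'|$ converges to a vector $\zeta$ outside the graph of $H$. Because $\Phi^s$ is $C^1$,
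$$
(\xi(s),\eta(s)):=\mathsf D\Phi^s(z)\zeta=\lim_{j\to\infty}\frac{\Phi^s(z_j)-\Phi^s(z_j')}{|x_j-x_j'|}.
$$
The numerators are chords of $W$, so $|\eta(s)|\le\theta|\xi(s)|$ for all $s$. Then (5) gives $|\eta(s)|\le|\xi(s)|\le e^{2a|s|}|\xi(0)|$. Since $2a<\mu$, it follows that $\zeta\in Y$, a contradiction.

The claim shows that $h$ is differentiable at $x$ with $\mathsf Dh(x)=H$. As $x$ was arbitrary, $\mathsf Dh$ exists everywhere, and the claim then gives $\|\mathsf Dh-H\|\le\kappa$ near $x$. So $\mathsf Dh$ is continuous, which proves (a) for $k=1$.

*Proof that $h$ is $C^k$.* Let $k\ge2$, and assume (a) for $k-1$ in all dimensions. In particular, $\|h/\epsilon\|_{k-1}\le C$. Along a trajectory in $W$, put $H(s)=\mathsf Dh(x(s))$. The linearized flow preserves the tangent spaces of $W$, so the variational equation has a matrix solution with $\xi$ invertible and $\eta=H\xi$. Differentiating $H=\eta\xi^{-1}$ gives
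$$
\dot x=F(x,h(x)),\qquad \dot H=\epsilon^{-1}A(x)H+\hat R(x,H), \tag{7}
$$
$$
\hat R(x,H)=(\mathsf DA(x)\,\cdot\,)\,\frac{h(x)}{\epsilon}+R_x+R_yH-H(F_x+F_yH),
$$
with the partial derivatives evaluated at $(x,h(x))$. Multiply $\hat R$ by a fixed bump function of $H$ that equals $1$ where $\|H\|\le1$. This does not affect the solutions just described.

Now (7) has the form (4), since $H\mapsto AH$ satisfies the same dissipation inequality for the Frobenius inner product. Its data depend on $\epsilon$, but their $C^{k-1}$ norms are bounded in terms of $k,L,\lambda,n,d$ alone. The induction hypothesis therefore applies for all sufficiently small $\epsilon$. Every trajectory $(x(s),\mathsf Dh(x(s)))$ has bounded $H$, so $\mathsf Dh$ is the map that (a) associates with (7). Hence $\mathsf Dh$ is $C^{k-1}$ with $\|\mathsf Dh\|_{k-1}=\mathcal O(\epsilon)$. This proves (a).

*Attraction.* Invariance of $W$ means that $\mathsf Dh\,F(x,h)=\epsilon^{-1}Ah+R(x,h)$. Therefore
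$$
\dot u=\epsilon^{-1}Au+\big(R(x,y)-R(x,h)\big)-\mathsf Dh\,\big(F(x,y)-F(x,h)\big).
$$
So $\frac d{ds}|u|\le(-2\mu+2L)|u|\le-\mu|u|$, which proves (b).

*Dependence on $\epsilon$.* Fix a smooth, compactly supported $\psi$ with $\psi(\sigma)=\sigma$ on $[0,1]$. Apply (a), at a single sufficiently small value $\epsilon_0$, to
$$
\dot x=\psi(\sigma)F,\qquad\dot\sigma=0,\qquad\dot y=\epsilon_0^{-1}Ay+\psi(\sigma)R .
$$
We get a $C^k$ map $\tilde h(x,\sigma)$ with bounded derivatives and $\tilde h(x,0)=0$. For $0<\sigma\le1$, this system is (4) with $\epsilon=\sigma\epsilon_0$, up to a constant rescaling of time. Such a rescaling does not change $W$. Thus $h_\epsilon(x)=\tilde h(x,\epsilon/\epsilon_0)$, which proves (c). ∎

## 4 Comparison with Earlier Proofs

### 4.1 Sources of the ideas

Jones (1995) constructs slow manifolds in phase space by a topological argument and cones. Cone conditions in differential form, and limits of solutions on long finite time intervals, are standard for inertial manifolds; see Zelik (2014, §2.7). Anikushin (2020) develops the related approach of R. A. Smith.

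Differentiability is deduced from limits of chords by Yang (2009) and by Berger and Bounemoura (2013), whose arguments are the closest to §3. Gaining derivatives by applying an invariant manifold theorem to the induced dynamics on tangent planes is an idea of Hirsch, Pugh and Shub (1977). Treating $\epsilon$ as a slow variable is as in Fenichel (1979).

In Appendix B, the passage to a trivial bundle with added contraction follows Eldering (2013). The division of the stability proof into a far and a near estimate follows KBR.

### 4.2 Steps that are removed

1. KBR rely on the persistence theorem of Eldering (2013), which is proved using bounded geometry, a contraction on spaces of curves, and the fiber contraction theorem. They then expand the manifold in powers of $\epsilon$ and match coefficients. We use none of these. Eqn. (2) needs only the case $k=1$ of Prop. 1(a).

2. Lyapunov–Perron proofs designed for slow manifolds are given by Sakamoto (1990) and by Doorakkers, Avitabile and van den Berg (2025, §§3–5). In that method a contraction produces the graph. Further fixed point problems produce candidates for its derivatives, which must then be shown to be the derivatives. In §3, implication (6) gives uniqueness, the slope bound and continuous differentiability, and the induction reuses it.

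3. The shortest geometric proof that we know is that of Berger and Bounemoura (2013). They show that a graph transform is well defined, apply Schauder's theorem, quote the fact that nested cones intersect in a plane of the right dimension, and prove that these planes vary continuously. We never show that the image of a graph is a graph. We also need neither the dimension nor the continuity of $Y$: it is linear by definition, and letting both ends of a chord move gives continuity of $\mathsf Dh$ together with its existence. Moreover, their theorem concerns compact manifolds, so it does not cover the general time dependence in (1).

4. Capiński and Zgliczyński (2015) obtain $C^k$ manifolds for $C^{k+1}$ maps by propagating cones of higher order. We use only a first-order cone and lose no derivative.

Those theories cover situations that Prop. 1 does not, such as expanding normal directions or infinite-dimensional fast variables. Neither occurs in the theorem of KBR.

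## 5 Conclusion

Under the hypotheses of KBR, the reduction in the perturbed Stokes regime can be proved without NHIM theory. Drag contracts the fast variable in the kinetic energy norm, and this yields an invariant cone of aperture $\mathcal O(\epsilon)$. The cone accounts both for the regularity of the slow manifold and for the $\mathcal O(\epsilon^2)$ error in the reduced model.

## Appendix A — The Equations of Motion

Let $\pi\colon Q\to S$ be a principal $G$-bundle. We take a smooth $G$-invariant Lagrangian, equal to kinetic minus potential energy, and a smooth $G$-invariant quadratic Rayleigh dissipation function. Both quadratic forms are assumed positive definite along the group orbits. The force exerted by the body is $G$-equivariant and annihilates vectors tangent to the orbits. We recall how these assumptions give (1); the result is due to Kelly and Murray (1996).

In a local trivialization, complete the square in $\mathring g$. Up to functions of $(r,\dot r)$, the Lagrangian and the dissipation function become
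$$
\tfrac m2\langle I\Omega,\Omega\rangle\qquad\text{and}\qquad-\tfrac c2\langle Vw,w\rangle .
$$
This defines $I,V,A_{\rm mech},A_{\rm visc}$. A variation $\delta g=\mathsf D\mathrm L_g\gamma$ with $r$ fixed has $\delta\mathring g=\dot\gamma+[\mathring g,\gamma]$. The Lagrange–d'Alembert principle gives
$$
\int\Big(\langle mI\Omega,\dot\gamma+[\mathring g,\gamma]\rangle+\langle cVw,\gamma\rangle\Big)\,dt=0
$$
for all compactly supported $\gamma$. Integration by parts yields the first equation of (1). The second equation is prescribed, as in KBR.

The vectors $\Omega$ and $w$ are the orthogonal projections of the velocity onto the orbit directions, for the two quadratic forms. They are therefore globally defined elements of the adjoint bundle $\tilde{\mathfrak g}=(\ker\mathsf D\pi)/G$ over $S$, and $(r,\dot r,w)$ identifies $(\mathsf TQ)/G$ with $\mathsf TS\oplus\tilde{\mathfrak g}$. We give $\tilde{\mathfrak g}$ the norm $|w|^2=\langle Iw,w\rangle$. When $S$ is compact, there is $\lambda>0$ such that
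$$
\langle Vw,w\rangle\le-2\lambda|w|^2 . \tag{8}
$$

## Appendix B — Proof of the Reduction Theorems

Theorems 2, 3 and 1′ below correspond to the theorems with the same numbers in KBR. Time is included among the state variables.

**Theorem 2.** *Let $S=Q/G$ be compact and $1\le k<\infty$. Let $X^\epsilon$ be $G$-symmetric, time-dependent $C^k$ vector fields on $\mathsf TQ$ satisfying the following.*

1. *For each $\epsilon>0$ and each compact $K_0\subset\mathsf TQ$, the derivatives of $X^\epsilon$ of orders $0,\dots,k$, in time and state, are bounded on $\mathbb R\times K_0$.*
2. *The zero section of $\mathsf TS$ has a compact neighborhood $K$ with $C^k$ boundary such that $N=\mathsf D\pi^{-1}(K)$ is positively invariant for all small $\epsilon$.*
3. *In each local trivialization, $X^\epsilon$ is given by (1) with $f$ independent of $\epsilon$.*

*Then, with $\lambda$ as in (8), for all small $\epsilon>0$ there is a $G$-invariant $C^k$ manifold with boundary $M_\epsilon\subset\mathbb R\times N$ with the properties below. All constants are independent of $\epsilon$ and of the initial time $t_0$.*

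*(a) Graph. We have $M_\epsilon=\{w=h_\epsilon(t,r,\dot r)\}$, where $h_\epsilon\colon\mathbb R\times K\to\tilde{\mathfrak g}$ has $C^k$ norm $\mathcal O(\epsilon)$. This map is jointly $C^k$ in $(t,r,\dot r,\epsilon)$ up to $\epsilon=0$, with bounded derivatives. It is independent of $t$ if $f$ is.*

*(b) Invariance and attraction. A trajectory meeting $M_\epsilon$ remains on it, in either direction of time, for as long as it remains in $N$. Every trajectory starting in $N$ exists for all $t\ge t_0$, and $u=w-h_\epsilon$ satisfies*
$$
|u(t)|\le3e^{-\lambda(t-t_0)/\epsilon}|u(t_0)|. \tag{9}
$$

*(c) Stability. Fix a complete $G$-invariant Riemannian metric on $\mathsf TQ$. For a trajectory in $N$, let $\delta(t)$ be its distance from the time-$t$ slice of $M_\epsilon$. For each $b>0$ there is $C_b$ such that $\delta(t_0)\le b$ implies*
$$
\delta(t)\le C_b\,e^{-\lambda(t-t_0)/\epsilon}\delta(t_0),\qquad t\ge t_0 .
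$$

*(d) Normal hyperbolicity. Along $M_\epsilon$ there is a continuous invariant splitting $\mathsf T(\mathbb R\times\mathsf TQ)=\mathsf TM_\epsilon\oplus E^{\rm s}$ with bounded projections. In time $s\ge0$, the linearized flow multiplies lengths in $E^{\rm s}$ by at most $Ce^{-\lambda s/\epsilon}$. It multiplies lengths in $\mathsf TM_\epsilon$ by a factor between $C^{-1}e^{-Cs}$ and $Ce^{Cs}$.*

*Remark 2.* KBR assume $k\ge2$ and describe the graph through the body momentum $p=mI\Omega$. In that variable, (a) reads $p=mI[(A_{\rm mech}-A_{\rm visc})\dot r+h_\epsilon]$. Part (c) gives both uniform global asymptotic stability and uniform local exponential stability in $\mathbb R\times N$. When $f$ is autonomous, the time slices of $M_\epsilon$ coincide and form a NHIM that is compact modulo $G$. As in KBR, the manifold may depend on the choice of a cutoff.

**Proof.** Write $\mu=\lambda/\epsilon$.

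*An absorbing set.* Since $[\mathring g,\Omega]=-[A_{\rm mech}\dot r,\Omega]$, Eqn. (1) gives
$$
\frac12\frac d{dt}|\Omega|^2=\epsilon^{-1}\langle Vw,\Omega\rangle-\langle I\Omega,[A_{\rm mech}\dot r,\Omega]\rangle-\frac12\langle\dot I\Omega,\Omega\rangle .
$$
Cover $S$ by finitely many compact subsets of trivializing charts. Because $K$ is compact and $w-\Omega$ depends only on $(r,\dot r)$, there is $C_0$ such that, on $N$,
$$
|w-\Omega|+1\le C_0,\qquad \frac d{dt}|\Omega|\le(-2\mu+C_0)|\Omega|+C_0/\epsilon .
$$
Put $\rho=2C_0\max(1,1/\lambda)$, and take $\epsilon$ so small that $\mu\ge2C_0$. Then
$$
\frac d{dt}|\Omega|\le-\mu|\Omega|\qquad\text{whenever }|\Omega|\ge\rho. \tag{10}
$$
Hence $N_\rho=N\cap\{|\Omega|\le\rho\}$ is positively invariant, and it is compact modulo $G$. Every forward trajectory in $N$ stays in a compact set modulo $G$. It therefore exists for all later times, because the remaining equation for $g$ is left-invariant.

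*Passage to Euclidean space.* Embed $\mathsf TS$ as a closed submanifold of $\mathbb R^{n-1}$, and write $x=(t,r,\dot r)\in\mathcal B:=\mathbb R\times\mathsf TS$. Embed $\tilde{\mathfrak g}$ isometrically in a trivial bundle $S\times\mathbb R^d$, and write $y$ for the image of $w$. For example, take $y=(\phi_iI_i^{1/2}w_i)_i$, where $i$ indexes finitely many trivializations and the smooth functions $\phi_i$ are supported in them, with $\sum\phi_i^2=1$. Then $\mathcal E=\mathbb R\times(\mathsf TQ)/G$ is a subbundle of $\mathcal B\times\mathbb R^d$.

By (1),
$$
\dot w=\epsilon^{-1}I^{-1}Vw+I^{-1}\big(\mathrm{ad}^*_{\mathring g}I\Omega-\dot Iw-\dot P\dot r-Pf\big).
$$
So the vector field on $\mathcal E$ is $(0,\epsilon^{-1}Ay)+Z$, where $A=I^{-1}V$ and $Z$ is tangent to $\mathcal E$ and independent of $\epsilon$. Hypothesis 1 bounds $k$ derivatives of $Z$ on compact sets of states, uniformly in $t$. By (8), $\langle Ay,y\rangle\le-2\lambda|y|^2$.

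Let $\Pi(r)$ be the orthogonal projection of $\mathbb R^d$ onto $\tilde{\mathfrak g}_r$. Extend $Z$ and $A$ to $\mathcal B\times\mathbb R^d$ as $Z(x,\Pi y)$ and $A\Pi-2\lambda(1-\Pi)$. Extend them further by composing with the retraction of a tubular neighborhood of $\mathsf TS$. Finally, replace them by
$$
(F,R)=\chi_1\chi_2Z\qquad\text{and}\qquad\chi_1A-2\lambda(1-\chi_1).
$$
Here $\chi_1$ and $\chi_2$ are smooth, $[0,1]$-valued and independent of $t$ and $\epsilon$. They have compact supports in the tubular neighborhood and in $\mathbb R^d$, respectively, and $\chi_1\chi_2=1$ near $N_\rho/G$.

The resulting system satisfies the hypotheses of Prop. 1. On $\mathcal E$ it agrees with the original system near $\mathbb R\times N_\rho/G$. It is tangent to the closed submanifolds $\mathcal B\times\mathbb R^d$ and $\mathcal E$, so both are invariant in both directions of time.

*Proof of (a).* Let $h_\epsilon$ be given by Prop. 1, and let $x\in\mathcal B$. A trajectory through $(x,y_j)$ stays in $\mathcal B\times\mathbb R^d$. If it meets $\{y=0\}$, then it meets $\mathcal E$ and so lies in $\mathcal E$. By Prop. 1(a), it follows that $(x,h_\epsilon(x))\in\mathcal E$. Thus $h_\epsilon$ takes values in $\tilde{\mathfrak g}$ over $\mathcal B$, and we define $M_\epsilon$ by $w=h_\epsilon(x)$ for $x\in\mathbb R\times K$.

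The regularity assertions are Prop. 1(a) and (c). If $f$ is independent of $t$, then translations in $t$ preserve the modified system, hence $W$, hence $h_\epsilon$.

*Proof of (b).* Take $\epsilon$ so small that $\|h_\epsilon\|_1\le1$. Then $|u-\Omega|\le C_0\le\rho/2$ on $N$. In particular $M_\epsilon\subset\mathbb R\times N_\rho$, near which the original and modified systems agree. This gives the invariance.

While $|\Omega|\ge\rho$ we have $\frac12|\Omega|\le|u|\le\frac32|\Omega|$, so (10) gives (9) until the trajectory enters $N_\rho$. From then on Prop. 1(b) applies, and (9) continues to hold.

*Proof of (c).* The function $u=y-h_\epsilon(x)$ is defined on all of $\mathbb R\times\mathsf TQ$ and is $G$-invariant. By the Hopf–Rinow theorem, the closed $(b+1)$-neighborhood of $N_\rho$ is compact modulo $G$. The differential of $u$ is therefore bounded there, uniformly in $t$ and $\epsilon$. Integrating it along nearly shortest paths to the time-$t_0$ slice gives $|u(t_0)|\le C_b'\delta(t_0)$.

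By (9), $|u(t)|\le3C_b'b$ for $t\ge t_0$. Consider the segment that moves $w$ to $h_\epsilon$ while fixing the configuration and $\dot r$. It lies in a set that is compact modulo $G$ and depends only on $b$. Its length is thus at most $C_b''|u(t)|$, and so $\delta(t)\le C_b''|u(t)|$. Combining these bounds with (9) proves (c).

*Proof of (d).* All $G$-invariant metrics are uniformly equivalent on $N_\rho$, so we may fix one. At a point of $M_\epsilon$, describe a tangent vector by the variation $\xi$ of $(t,q,\dot r)$, where $q\in Q$, and the variation $\nu$ of $u$. We measure $\xi$ by identifying the manifold of pairs $(q,\dot r)$ with $\{w=0\}\subset\mathsf TQ$. Then $|\xi|+|\nu|$ is uniformly equivalent to the length of the vector, and $\mathsf TM_\epsilon=\{\nu=0\}$.

This subbundle is invariant, so $\nu(s)$ depends linearly on $\nu(0)$ alone. Differentiating Prop. 1(b) at $u=0$ gives $|\nu(\tau)|\le e^{-\mu(\tau-s)}|\nu(s)|$ for $\tau\ge s\ge 0$.

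The equations for $(t,q,\dot r)$ are $G$-symmetric and do not contain $\epsilon$, and $w=u+h_\epsilon$ with $\|h_\epsilon\|_1\le1$. In a parallel orthonormal frame along a forward trajectory, their linearization is therefore
$$
\dot\xi=\alpha(s)\xi+\beta(s)\nu,\qquad\|\alpha\|,\|\beta\|\le C_1,
$$
with $C_1$ independent of $\epsilon$ and of the trajectory. The propagator of $\dot\xi=\alpha\xi$ satisfies $\|U(s,\tau)\|\le e^{C_1|s-\tau|}$, which gives the tangential bounds.

Take $\mu\ge2C_1$. For each $\nu(0)$, exactly one solution has $\xi(s)=\mathcal O(e^{-\mu s})$, namely
$$
\xi(s)=-\int_s^\infty U(s,\tau)\beta(\tau)\nu(\tau)\,d\tau .
$$
It satisfies $|\xi(s)|\le\frac{C_1}{\mu-C_1}|\nu(s)|\le|\nu(s)|$. Let $E^{\rm s}$ consist of the initial values of these solutions. It is a complement to $\mathsf TM_\epsilon$ with bounded projections and the stated decay. It is invariant because that decay characterizes it. It is continuous because the integrand depends continuously on the base point and the integral converges uniformly. ∎

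We can now read off the dynamics on $M_\epsilon$. The error terms below are uniform over all times and all trajectories in $M_\epsilon$, for $r$ in any compact subset of the chart.

**Theorem 3.** *Under the hypotheses of Thm. 2, for small $\epsilon>0$ and in each local trivialization, trajectories in $M_\epsilon$ satisfy*
$$
\mathring g=-A_{\rm visc}\dot r+\epsilon V^{-1}\Big((\mathsf DP\,\dot r)\dot r+P\ddot r-\mathrm{ad}^*_{\mathring g}P\dot r\Big)+\mathcal O(\epsilon^2). \tag{11}
$$
*The same holds with $\ddot r$ replaced by $f(t,r,\dot r,I^{-1}P\dot r)$.*

**Proof.** On $M_\epsilon$ we have $w=h_\epsilon(x)$, where $\|h_\epsilon\|_1=\mathcal O(\epsilon)$ and $\dot x=F$ is bounded. Hence $w$ and $\dot w$ are $\mathcal O(\epsilon)$, and (3) gives (11). The last assertion follows from $\Omega=I^{-1}P\dot r+\mathcal O(\epsilon)$ and the bound on the first derivatives of $f$. ∎

The final statement is the precise form of Thm. 1.

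**Theorem 1′.** *Under the hypotheses of Thm. 2, for small $\epsilon>0$ and in each local trivialization, Eqn. (2) holds on $M_\epsilon$ with the smooth, $\epsilon$-independent fields*
$$
B=V^{-1}P,\qquad \mathcal G(v_1,v_2)=V^{-1}\Big((\mathsf DP\,v_1)v_2+\mathrm{ad}^*_{A_{\rm visc}v_1}Pv_2\Big).
$$

**Proof.** Substitute $\mathring g=-A_{\rm visc}\dot r+\mathcal O(\epsilon)$ on the right side of (11). ∎
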